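# Exact Optima after Small Percentage Changes: Pseudo-Polynomial Problems with Few Side Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ahuja and Orlin proposed to judge a solution by the percentage change in the costs that would make it exactly optimal. We determine, for two general classes of problems, when a change of at most ε in this sense can be achieved in time polynomial in the input length and 1/ε.

For a 0-1 problem with a linear objective and arbitrary costs of one sign, this is possible if and only if the problem has an ordinary fully polynomial approximation scheme. We then consider integer problems with polynomially bounded variables and a fixed number of side inequalities, whose coefficients may change together with the costs. Suppose that such a problem has a pseudo-polynomial algorithm that allows variables to be fixed. We show that it can be solved exactly, in expected polynomial time, after each coefficient is changed by an independent random percentage. The converse also holds, with randomized algorithms allowed on both sides. This extends the Beier–Vöcking characterization of smoothed complexity from additive to relative perturbations when the number of side constraints is fixed.

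## 1. INTRODUCTION

The coefficients of an optimization model are usually known only to within a few percent, while their magnitudes may differ widely. It is then reasonable to ask for a solution that is exactly optimal for some data within these tolerances. Ahuja and Orlin [1998, Section 2] suggested this performance measure as an application of inverse optimization.

We call a vector $d$ an *ε-change* of $c$ if $|d_j-c_j|\le\varepsilon|c_j|$ for every $j$. A solution is *ε-optimal* if it is optimal for some ε-change of the costs. An *inverse approximation scheme* finds such a solution, together with the changed data, in time polynomial in the input length and $1/\varepsilon$. We use the same term, with a qualification, when constraint data may change too.

Ahuja and Orlin proved, under regularity conditions, that polynomially solvable problems have polynomially solvable inverses. Their performance measure, however, was meant for intractable problems. We ask which intractable problems become easy under it.

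The requirement is much stronger than small relative error. An ordinary fully polynomial approximation scheme (FPTAS) may ignore all cheap variables, whereas an ε-optimal solution must treat them correctly at every scale. Figure 1 lists the closest earlier work.

| Subject | References |
|---|---|
| Inverse schemes for particular problems, such as knapsack | Orlin, Schulz, and Sengupta [2008] |
| Stable instances and certified algorithms | Bilu and Linial [2012], Makarychev and Makarychev [2020] |
| Pseudo-polynomial algorithms and FPTASs for 0-1 problems | Orlin, Punnen, and Schulz [2004], Pruhs and Woeginger [2007] |
| Pseudo-polynomial algorithms and additive random perturbations | Beier and Vöcking [2006], Röglin and Vöcking [2007], Röglin and Teng [2009] |
| Stability radii under random costs | Friedlander [2026] |

**Figure 1. Earlier work on optimization with perturbed data.**

Two methods in this literature come close to our question. Orlin, Schulz, and Sengupta round the data to a few significant bits and solve the rounded problem exactly. This cannot work in general. The shortest path problem with a budget remains NP-hard when all nonzero costs are powers of two, because each arc can be subdivided according to the binary expansion of its cost.

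Beier and Vöcking proved that pseudo-polynomial 0-1 problems become easy when random noise is added to the coefficients. Their noise may leave zeros alone, but otherwise it is measured against the largest coefficient of the row. For percentage changes, their bounds depend on the ratio of the largest to the smallest nonzero coefficient, which can be exponential. Relative perturbations were already proposed as a model by Spielman and Teng [2004].

Counting Pareto optimal solutions, as in Beier and Vöcking [2004], does not help in this model. If item $j$ has weight and profit $4^j$, then all $2^n$ subsets remain Pareto optimal after any changes of up to 25 percent.

Our contributions are the following.

1. A 0-1 linear problem with arbitrary costs of one sign has an inverse approximation scheme if and only if it has an FPTAS (Theorem 1). In that case we can also approximate how far a given solution is from optimality in the inverse sense (Theorem 2).

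2. Consider a pseudo-polynomial 0-1 problem with a fixed number of nonnegative budget constraints, in which variables may be fixed and a feasible solution is given. It has a deterministic inverse scheme that changes the costs, the budget coefficients and the budgets (Theorem 3).

3. Our main result allows coefficients of either sign and polynomially bounded integer variables. For a fixed number of side inequalities, a pseudo-polynomial algorithm that allows variables to be fixed yields an exact algorithm with polynomial *expected* time when every coefficient is random at its own scale (Theorem 4). A converse makes this a characterization (Theorem 5).

4. Unless P = NP, the first result fails if the FPTAS is weakened to a polynomial approximation scheme, or if variables may take exponentially large values (Theorem 6).

## 2. APPLICATIONS

### Constrained Shortest Paths

The problem of finding a cheapest path under a limit on travel time, with nonnegative data, has an FPTAS (Hassin [1992]). Theorem 1 gives a path that meets the original limit and is exactly cheapest after an ε-change of the arc costs.

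### Integer Programs with Few Constraints

Dynamic programming solves an integer program in pseudo-polynomial time when it has a fixed number of inequalities and polynomially bounded variables. Theorem 4 therefore applies to it. Theorems 3 and 4 both cover the multidimensional knapsack problem, which has no FPTAS even with two constraints unless P = NP (Magazine and Chern [1984]).

### Trees and Matchings with Side Constraints

A spanning tree, or a perfect matching of a planar graph, with a prescribed total weight can be found in pseudo-polynomial time (Barahona and Pulleyblank [1987]). A fixed number of linear forms with small integer coefficients can be packed into one weight, as its digits in a sufficiently large base. One more form can count disagreements with the fixed variables. Trying all possible totals gives the algorithm required by Theorems 3 and 4.

### Stability Analysis

Suppose that one solution is the unique optimum for every ε-change of the costs. Then it is the only ε-optimal solution. For 0-1 problems with an FPTAS, Theorem 1 finds it in time polynomial in the input length and $1/\varepsilon$.

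## 3. FORMULATING THE PROBLEM

An instance of size $N$ specifies positive integers $n,D\le N$ and, implicitly, a set $\mathbf S\subseteq\{-D,\dots,D\}^n$. For a constant $k\ge0$, we denote the following problem by **P**:

$$\text{Minimize } cx \tag{3.1a}$$

subject to

$$a_ix\le b_i\quad\text{for } i=1,\dots,k, \tag{3.1b}$$

$$x\in\mathbf S,\qquad x_j=u_j\ \text{ for all } j\in F. \tag{3.1c}$$

The set $F$ of fixed variables and their values are part of the input. To *solve* **P** is to return an optimal solution or to report correctly that there is none. We write $L$ for the total input length and assume $0<\varepsilon<1$.

We call **P** *pseudo-polynomial* if, for some constant integer $\alpha$, it can be solved in time $O((NW)^\alpha)$ whenever $c,a_1,\dots,a_k$ have integer entries of absolute value at most $W$. The right-hand sides may then be taken to be integers between $-nDW-1$ and $nDW$. We refer to this algorithm as the *oracle*. A *Las Vegas* algorithm is a randomized algorithm that is always correct and whose time bound holds in expectation.

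For 0-1 problems, one change of the costs is the most favorable to a given solution $x^0$. For $\lambda\ge0$, let $c^\lambda_j=c_j+\lambda|c_j|(1-2x^0_j)$. Every 0-1 vector $x$ satisfies

$$c^\lambda(x-x^0)=c(x-x^0)+\lambda\sum_j|c_j|\,|x_j-x^0_j|. \tag{3.2}$$

No λ-change $d$ gives a larger value of $d(x-x^0)$. We therefore have the following standard fact.

**Property 1.** *A solution $x^0$ of a 0-1 problem is λ-optimal if and only if it is optimal for $c^\lambda$.*

The least such $\lambda$ lies in $[0,1]$. We call it the *deviation* of $x^0$.

## 4. SOLVING 0-1 PROBLEMS BY CHANGING THE COSTS

In this section $\mathbf S\subseteq\{0,1\}^n$ is nonempty, and there are no side constraints or fixed variables. Constraints that must hold exactly belong to $\mathbf S$. We need an oracle only for integer cost vectors $g$ that *conform* to $c$, meaning that each $g_j$ is zero or has the sign of $c_j$. This restriction matters for path problems, where forcing arcs into a solution is itself hard.

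By complementing variables and renumbering, we may assume that $c_1\ge\dots\ge c_p>0$ and $c_j=0$ for $j>p$. The case $p=0$ is trivial.

Let $i\le p$, and let $Z\subseteq\{1,\dots,i-1\}$ be a set on which some solution vanishes. Let $0\le e\le 2c$ and $0<\delta<1$. Put $q=\delta c_i/n$ and define

$$g_j=\lfloor e_j/q\rfloor\ \text{ for } j\ge i,\qquad g_j=1+\sum_{h\ge i}g_h\ \text{ for } j\in Z,\qquad g_j=0\ \text{ otherwise}.$$

An optimal solution for $g$ vanishes on $Z$, and rounding loses at most $nq$. This proves the following.

**Property 2.** *One oracle call, with conforming costs of size $O(n^2/\delta)$, gives a solution $y$ that vanishes on $Z$ and satisfies*

$$\sum_{j\ge i}e_jy_j\le\min\Big\{\sum_{j\ge i}e_jx_j: x\in\mathbf S,\ x_Z=0\Big\}+\delta c_i .$$

We now decide the variables in order of decreasing cost. Start with $Z_1=\emptyset$. For $i=1,\dots,p$, apply Property 2 with $Z=Z_i$, $e=c$ and $\delta=\varepsilon/n$. Call the result $y^i$, and let $v_i$ be its $i$th coordinate. Put $Z_{i+1}=Z_i\cup\{i\}$ if $v_i=0$, and $Z_{i+1}=Z_i$ otherwise. Thus a rejected variable is forbidden in later steps, while an accepted variable merely becomes free of charge. We output $x^0=y^p$.

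Let $f_i$ be the minimum in Property 2 at step $i$, and let $f_{p+1}=0$. Since $y^i$ vanishes on $Z_{i+1}$, the next step is well defined, and

$$c_iv_i+f_{i+1}\le f_i+\delta c_i.$$

Adding these inequalities from $i$ to $p$, and using the order of the costs, gives

$$\sum_{j=i}^{p}c_jv_j\le f_i+\varepsilon c_i. \tag{4.1}$$

Suppose that $x\in\mathbf S$ first differs from $v$ at an index $i\le p$. Then $x$ vanishes on $Z_i$, so (4.1) implies

$$cx\ge \sum_{j\le p}c_jv_j-\varepsilon c_i. \tag{4.2}$$

The output vanishes on $Z_{p+1}$, so $x^0_j\le v_j$ for all $j\le p$. If it first differed from $v$ at $i$, its cost would be at most $\sum_jc_jv_j-c_i$, contrary to (4.2). Hence $x^0$ agrees with $v$. Now (4.2) and (3.2) show that $x^0$ is optimal for $c^\varepsilon$.

It remains to compare this with ordinary approximation, for the original costs of one sign. An FPTAS run with error $1/(nW+1)$ is exact on integer costs of size at most $W$, so it supplies the oracle. Conversely, let $c\ge0$, let $x^0$ be optimal for an ε-change $d$, and let $x^*$ be optimal for $c$. Then

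$$(1-\varepsilon)cx^0\le dx^0\le dx^*\le(1+\varepsilon)cx^*,$$

and maximization is symmetric. We have proved:

**Theorem 1.** *For any nonempty $\mathbf S\subseteq\{0,1\}^n$ and any rational $c$, an ε-optimal solution can be found with at most $n$ oracle calls and polynomial additional time. The calls use conforming integer costs of size $O(n^3/\varepsilon)$. In particular, a 0-1 linear minimization or maximization problem with arbitrary nonnegative costs has an inverse approximation scheme if and only if it has an FPTAS.*

### Measuring the Deviation of a Given Solution

Now let $x^0\in\mathbf S$ and $\lambda\in[0,1]$ be given. For each $i\le p$, apply Property 2 with $Z=\{j<i:x^0_j=0\}$, $e=c^\lambda$ and $\delta=\varepsilon/2$. If some result $y$ has $c^\lambda y<c^\lambda x^0$, the deviation exceeds $\lambda$.

Otherwise, consider the result $y$ for index $i$. Since $y_j\le x^0_j$ for $j<i$, we have $\sum_{j\ge i}c_j^\lambda y_j\ge\sum_{j\ge i}c^\lambda_jx^0_j$. Every solution $x$ that first differs from $x^0$ at $i$ therefore satisfies $c^\lambda(x-x^0)\ge-\delta c_i$. By (3.2), the deviation is at most $\lambda+\delta$. Bisection on $\lambda$ gives the next result.

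**Theorem 2.** *The deviation of a given solution of a 0-1 problem can be computed within additive error ε by $O(n\log(2/\varepsilon))$ oracle calls with conforming integer costs of size $O(n^2/\varepsilon)$.*

## 5. SOLVING 0-1 PROBLEMS WITH BUDGET CONSTRAINTS

We next let **P** be pseudo-polynomial, with $\mathbf S\subseteq\{0,1\}^n$ and $a_1,\dots,a_k\ge0$. We absorb the fixed variables into $\mathbf S$ and assume that a feasible solution is given. Number the variables so that $|c_1|\ge\dots\ge|c_p|>0$ and the remaining costs vanish. Put $\eta=\varepsilon/(2n)$.

We use local improvement with a minimum gain, as do Orlin, Punnen, and Schulz [2004] and Makarychev and Makarychev [2020]. In addition, we tighten the constraints around the current solution after each stage.

Stage $j$, for $j=1,\dots,p$, ends with a solution $x^j$. It works with the constraints

$$G_i^j(y):=a_iy+\eta\sum_{h<j}a_i|y-x^h|\le b_i\qquad(i=1,\dots,k), \tag{5.1}$$

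where absolute values are taken coordinatewise. On 0-1 vectors, $G^j_i$ is affine, and its coefficient vector is an ε-change of $a_i$.

Let $x$ be the current solution, which satisfies (5.1). Call $y'\in\mathbf S$ a *rival* if it agrees with $x$ on the variables before $j$ and

$$G_i^j(y')+\eta\,a_i|y'-x|\le b_i\quad\text{for all } i. \tag{5.2}$$

**Property 3.** *With at most $(n+1)^k$ oracle calls, on coefficients of size $O(n/\eta)$, we can find $y\in\mathbf S$ that agrees with $x$ before $j$, satisfies (5.1), and has $cy\le cy'+\eta|c_j|$ for every rival $y'$.*

*Proof.* Let $y'$ be a cheapest rival. One exists because $x$ is a rival. For each $i$, we try all values of

$$r_i=\max(\{0\}\cup\{a_{il}:y'_l\ne x_l\}).$$

We fix $y_l=x_l$ if $l<j$ or if $a_{il}>r_i$ for some $i$. If $r_i=0$, constraint $i$ now holds automatically.

Otherwise its free coefficients are at most $2r_i$. Write $G_i^j(y)$ as $G_i^j(x)$ plus a linear form in $y-x$. Round the coefficients of this form to multiples of $q=\eta r_i/(2n)$, and add $nq$. The resulting function lies between $G_i^j(y)$ and $G_i^j(y)+\eta r_i$. Requiring it to be at most $b_i$ implies (5.1), and for the correct choice of the $r_i$ it admits $y'$.

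Finally, round the free costs to multiples of $\eta|c_j|/(2n)$ and call the oracle. The cheapest solution found over all choices has the stated properties. ∎

As long as $cy\le cx-\eta|c_j|$, we replace $x$ by $y$ and repeat. The cost can vary by at most $n|c_j|$ during the stage, so there are at most $n/\eta$ replacements. When the stage ends, every rival of $x^j$ costs at least $cx^j-2\eta|c_j|$. Also, $x^j$ satisfies the constraints of the next stage.

We output $x^0=x^p$ and the constraints $G_i^{p+1}(y)\le b_i$. (If $p=0$, we output the given solution.) Let $y\in\mathbf S$ satisfy these constraints and first differ from $x^0$ at $j\le p$. The variables before $j$ do not change from stage $j$ onward, so $y$ is a rival of $x^j$. Hence

$$cy\ge cx^j-2\eta|c_j|\ge cx^0-\varepsilon|c_j|.$$

By (3.2), $x^0$ is optimal for $c^\varepsilon$ under the new constraints.

Each $x^h$ satisfies the original constraints. The constant term of $G_i^{p+1}$, which is $\eta\sum_ha_ix^h$, therefore lies between $0$ and $\varepsilon b_i$. Moving it to the right-hand side makes an ε-change of $b$. This establishes:

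**Theorem 3.** *Let $k$ be fixed, and let **P** be a pseudo-polynomial 0-1 problem. Given an input with $a_1,\dots,a_k\ge0$ and a feasible solution, we can find ε-changes of $c,a_1,\dots,a_k,b$ and a solution that is exactly optimal for the changed problem and feasible for the original one. The algorithm is deterministic and takes time polynomial in $L$ and $1/\varepsilon$.*

## 6. THE GENERAL PROBLEM

So far the algorithm has chosen the changes. We now let them be random, and we allow all signs and all $D\le N$. Write $a_0=c$, and suppose that

$$a_{ij}=s_{ij}\,\xi_{ij}\qquad(0\le i\le k,\ 1\le j\le n). \tag{6.1}$$

The *scales* $s_{ij}\ge0$ and the right-hand sides $b_i$ are arbitrary rational input. The $\xi_{ij}$ are independent, take values in $[-1,1]$, and have densities bounded by some $\phi\ge1$. The algorithm may request an interval of length $2^{-K}$ containing any $\xi_{ij}$, at cost polynomial in $K$.

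Scales equal to 0 or 1 give the additive model with bounded coefficients. Multiplying a nominal coefficient $\bar a_{ij}$ by a uniform factor from $[1-\varepsilon,1+\varepsilon]$ is the case $s_{ij}=2|\bar a_{ij}|$ and $\phi=1/\varepsilon$.

We first describe the algorithm with exact arithmetic and a fixed integer precision $W\ge1$.

### Rounded Rows

List the $n_i$ indices of positive scale in row $i$ by decreasing scale, and let $T_i(t)$ consist of the first $t$ of them. For $t<n_i$, let $q_{it}$ be the next scale on the list divided by $W$. Define

$$\ell_{it}(x)=\sum_{j\in T_i(t)}a_{ij}x_j+q_{it}\Big(\sum_{j\notin T_i(t)}\lfloor a_{ij}/q_{it}\rfloor x_j-nD\Big). \tag{6.2}$$

For $t=n_i$, put $\ell_{it}(x)=a_ix$. For $t<n_i$ we have

$$a_ix-2nDq_{it}\le\ell_{it}(x)\le a_ix,\qquad s_{ij}\ge Wq_{it}\ \text{ for all } j\in T_i(t). \tag{6.3}$$

Once the variables in $T_i(t)$ are fixed, $\ell_{it}$ is a constant plus a multiple of an integer form with coefficients of absolute value at most $W$.

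### Nested Branch and Bound

Different rows order the variables differently, so we use one level of search for each row. The *subproblem of level 0* is **P**. We compare its feasible points lexicographically by the *key* $(cx,x)$.

Let $Q$ be a subproblem of level $i\le k$. A *node* of $Q$ of *depth* $t$ is a pair $(t,u)$, where $0\le t\le n_i$ and $u$ assigns values in $\{-D,\dots,D\}$ to $T_i(t)$. The node defines a subproblem of level $i+1$, obtained from $Q$ in two steps:

- fix the variables in $T_i(t)$ to the values $u$;
- replace $a_ix$ by $\ell_{it}(x)$, in the key if $i=0$ and in the $i$th constraint if $i\ge1$.

Conflicting fixed values make a subproblem infeasible. In a subproblem of level $i$, the rows before $i$ have been replaced and the others are exact. The *solution* of a subproblem or node is its feasible point of least key. Its *value* is that key, or $\infty$ if it is infeasible.

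The oracle solves a subproblem of level $k+1$. Breaking ties lexicographically takes at most $n(2D+1)$ further calls.

To solve a subproblem $Q$ of level $i\le k$, we keep a list of nodes whose values have been computed recursively. Initially the list contains only the node of depth 0. We repeatedly remove a node of least value and proceed as follows.

1. If its value is $\infty$, report that $Q$ is infeasible.
2. Otherwise, if its depth is $n_i$, return its solution.
3. Otherwise, *expand* it: evaluate its $2D+1$ extensions of the next depth and add them to the list.

By (6.3), every feasible point of $Q$ is feasible for some listed node whose value is at most the key of that point. Nodes of depth $n_i$ treat row $i$ exactly. The procedure is therefore correct for all data.

Call a node *live* if its value is finite and at most the value of $Q$. The same observation shows that only live nodes are expanded.

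Let $z$ be the solution of $Q$, if there is one. We associate a set $Y$ and a threshold $\theta$ with $Q$.

- If $i\ge1$, let $\theta=b_i$. Let $Y$ consist of the points that satisfy all constraints of $Q$ except possibly the $i$th and have smaller key than $z$. Omit the last condition if $Q$ is infeasible.
- If $i=0$, let $Y$ be the feasible set and let $\theta=cz$. An infeasible subproblem of level 0 has no live nodes, so we disregard that case.

**Property 4.** *Every $y\in Y$ satisfies $a_iy\ge\theta$. If $(t,u)$ is live, $t<n_i$, and $u$ is not a restriction of $z$, then the solution $y$ of this node belongs to $Y$ and satisfies $a_iy\le\theta+2nDq_{it}$.*

*Proof.* The first assertion follows from the optimality of $z$ or the infeasibility of $Q$. For the second, suppose that $i\ge1$. If $z$ exists, then $y\ne z$, and liveness gives $y$ a strictly smaller key. Thus $y\in Y$, and $\ell_{it}(y)\le b_i=\theta$. If $i=0$, then $y$ is feasible, and liveness gives $\ell_{0t}(y)\le cz=\theta$. In both cases we apply (6.3). ∎

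### Bounding the Number of Live Nodes

Fix a positive integer $m$, and put $R=k+1+m$. Call a subproblem of level $i\le k$ *narrow* if, for every $t<n_i$, the vectors $u$ of its live nodes of depth $t$ span a space of dimension less than $R$.

In a narrow subproblem, the live nodes of each such depth are distinguished by their values on some set of fewer than $R$ coordinates. Its search therefore evaluates at most

$$B=1+n(2D+1)^R$$

nodes.

We want all visited subproblems to be narrow. The difficulty is that there are exponentially many possible subproblems, and the random data decide which ones are visited. We overcome it by reconstructing a visited subproblem from a constant number of indices and values. This adapts the loser gap argument of Beier and Vöcking [2006] and the witness arguments of Moitra and O'Donnell [2012] and Brunsch and Röglin [2015].

**Property 5.** *There is a constant $C=C(k,m)$ such that the probability of visiting a subproblem that is not narrow is at most $(2N\phi)^CW^{-m}$.*

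*Proof.* If this event occurs, there is a chain of recursive calls $Q_0,Q_1,\dots,Q_i$ in which $Q_i$ is the first subproblem that is not narrow. Let $t<n_i$ be a depth at which narrowness fails.

*Step 1: Reference points.* For $h<i$, let $(t_h,u^h)$ be the node of $Q_h$ that defines $Q_{h+1}$. If $t_h>0$, this node extends a live node of depth $t_h-1$. Let $w^h$ be the solution of that live node. Since $Q_h$ is narrow, some set $J_h\subseteq T_h(t_h-1)$ of fewer than $R$ coordinates distinguishes the live nodes of that depth.

Consider all feasible points of all nodes of $Q_h$ of depth $t_h-1$. Among those that agree with $w^h$ on $J_h$, the point $w^h$ has the least key. Indeed, a better point would belong to a live node with the same values on $J_h$. This would be the node that $w^h$ solves, a contradiction.

The *reference points* are the points $w^h$, together with the solution $z$ of $Q_i$ if it exists. There are at most $k+1$ of them.

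*Step 2: A short record.* Let the restrictions of the reference points to $T_i(t)$ span a space of dimension $\rho\le k+1$, and choose a basis from among them. The live nodes of $Q_i$ of depth $t$ span at least $R$ dimensions. We can therefore add $m$ of their vectors to this basis and retain independence.

Choose $J\subseteq T_i(t)$, with $|J|=\rho+m$, on which these $\rho+m$ vectors remain independent. Their restrictions to $J$ are the rows of a nonsingular integer matrix $M$. The first $\rho$ rows span the restrictions to $J$ of all reference points. Denote the last $m$ rows by $p^1,\dots,p^m$. Property 4, applied to $Q_i$, gives

$$\theta\le\min\{a_iy:y\in Y,\ y_J=p^r\}\le\theta+2nDq_{it}\qquad(r=1,\dots,m). \tag{6.4}$$

The *record* of the failure consists of:

- $i$, $t$, $J$, $M$ and the depths $t_h$;
- for each $h$ with $t_h>0$, the set $J_h$, the values of $w^h$ on $J_h\cup J$, and the last value assigned by $u^h$;
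- the values of $z$ on $J$, or the statement that $z$ does not exist.

A record contains a constant number of integers of absolute value at most $\max\{N,k\}$. Thus there are at most $(2N)^{C'}$ records, for a constant $C'$. We consider only records in which $M$ has the two properties just stated.

*Step 3: Reconstruction.* Fix a record. For any outcome of the data, we attempt to rebuild the chain, starting from $Q_0$. If $t_h=0$, the next subproblem is determined at once. Otherwise, take the point of least key among the feasible points of nodes of depth $t_h-1$ that have the recorded values on $J_h\cup J$. Its restriction to $T_h(t_h-1)$, followed by the recorded last value, gives $u^h$.

At the end, unless the record says that $z$ does not exist, take for $z$ the best feasible point of $Q_i$ with the recorded values on $J$. Define $Y$ and $\theta$ from this $Q_i$ and this $z$.

Let $E$ be the event that all required points exist and that (6.4) holds for the rebuilt $Y$ and $\theta$. By Step 1, reconstruction from the record of an actual failure recovers the actual chain. Hence every failure lies in the event $E$ of some record.

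Condition on all random variables except $\xi_J=(\xi_{ij})_{j\in J}$, and write $a_J=(a_{ij})_{j\in J}$. We claim that *the reconstruction depends on $a_J$ only through the first $\rho$ entries of $Ma_J$.*

Suppose first that $i\ge1$. Row $i$ enters the choice of a reference point only through the exact constraint $a_ix\le b_i$. All candidates for that point have the same recorded values on $J$, and this vector of values lies in the span of the first $\rho$ rows of $M$. The claim follows by induction along the chain.

If $i=0$, all candidates for $z$ agree on $J$, so the choice of $z$ does not depend on $a_J$. Its cost $\theta$ depends on $a_J$ only through $a_Jz_J$. This proves the claim.

*Step 4: The probability of a record.* Once the first $\rho$ entries of $Ma_J$ are given, $Y$ and $\theta$ are determined. The minimum in (6.4) then equals $a_Jp^r$ plus a number that is also determined. So (6.4) confines each of the last $m$ entries of $Ma_J$ to an interval of length $2nDq_{it}$.

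By Cramer's rule, the absolute row sums of $M^{-1}$ are at most $R!\,D^R$. Consider two outcomes in $E$ with the same first $\rho$ entries of $Ma_J$. Since $s_{ij}\ge Wq_{it}$ on $J$, their vectors $\xi_J$ differ in each coordinate by at most

$$\gamma=2nD\cdot R!\,D^R/W .$$

Fixing these $\rho$ entries confines $\xi_J$ to a translate of a fixed $m$-dimensional subspace $H$. Each such section of $E$ has diameter at most $\sqrt R\,\gamma$, and hence volume at most $(2\sqrt R\,\gamma)^m$. The projection of $[-1,1]^J$ onto $H^\perp$ has volume at most $(2\sqrt R)^\rho$.

The density of $\xi_J$ is at most $\phi^R$. Fubini's theorem now gives

$$\Pr(E)\le(2\sqrt R\,\phi)^R\gamma^m .$$

Summing over all records proves the property. ∎

### Precision and Expected Running Time

Every test involving the random data asks for the sign of an affine function of one row. The tests compute the floors in (6.2), compute integer right-hand sides for the oracle, and compare keys.

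Each such function is a difference of two terms. A term is either $b_i$ or an expression $a_ix+gq_{it}$, with $x\in\{-D,\dots,D\}^n$ and an integer $|g|\le2nDW$. There are at most $2^{\mathrm{poly}(L)}W^2$ such functions.

Constant functions are evaluated exactly. Every other function has a coefficient of absolute value at least $2^{-L}$ on some $\xi_{ij}$, so its density is at most $2^L\phi$. All its coefficients are at most $2^{\mathrm{poly}(L)}$ in absolute value. By a union bound, we can choose

$$K=\mathrm{poly}(L)+(m+2)\lceil\log_2W\rceil$$

so that intervals of length $2^{-K}$ determine all the signs, except with probability at most $\phi W^{-m}$.

We now take $m=\alpha+2$ and run the algorithm for $W=1,2,4,\dots$. We abandon a run if a sign is undetermined or if some search needs more than $B$ nodes. The use of a high power $m$ to bound the expected time follows Röglin and Teng [2009].

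A run solves at most $B^{k+1}$ subproblems of level $k+1$, so it takes time $\mathrm{poly}(L)\,W^{\alpha+1}$. By Property 5, it is abandoned with probability at most $\mathrm{poly}(N,\phi)\,W^{-m}$. The expected total time is therefore at most

$$\mathrm{poly}(L)+\mathrm{poly}(L,\phi)\sum_{W=2,4,8,\dots}W^{\alpha+1}(W/2)^{-\alpha-2}=\mathrm{poly}(L,\phi).$$

The analysis also holds for a Las Vegas oracle, because the solutions of all subproblems are uniquely defined. The outcome of this discussion is our main theorem.

**Theorem 4.** *Let $k$ be fixed, let $D\le N$, and let **P** be pseudo-polynomial, possibly by a Las Vegas algorithm. For data of the form (6.1), with arbitrary scales and right-hand sides, **P** can be solved exactly in expected time polynomial in $L$ and $\phi$. The answer is correct for all data consistent with the intervals that the algorithm has read.*

### The Converse

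To obtain an inverse approximation scheme, we may assume that ε is a power of two and generate the random factors ourselves, one digit at a time. When the algorithm stops, we output the truncated data together with its answer. By the last sentence of Theorem 4, that answer is correct for these data.

In the other direction, suppose that the coefficients are integers of absolute value at most $W$ and that the right-hand sides are integers. Replace each $b_i$ by $b_i+1/2$, and let ε be the largest power of two not exceeding $1/(4nDW)$.

Any ε-change of the coefficients alters each $a_ix$, including the cost, by at most $1/4$. The feasible set stays the same. An optimal solution of the changed problem has original cost within $1/2$ of the optimum, so it is optimal. Thus an algorithm for either chosen or random changes supplies a Las Vegas oracle.

**Theorem 5.** *Let $k$ be fixed, let $D\le N$, and allow Las Vegas algorithms. The following statements about **P** are equivalent.*

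*(a) **P** is pseudo-polynomial.*

*(b) In expected time polynomial in $L$ and $1/\varepsilon$, one can find ε-changes of $c,a_1,\dots,a_k$ and solve the changed problem exactly.*

*(c) For every power of two $\varepsilon<1$, **P** can be solved exactly in expected time polynomial in $L$ and $1/\varepsilon$ after each coefficient of $c,a_1,\dots,a_k$ is multiplied by an independent uniform factor from $[1-\varepsilon,1+\varepsilon]$.*

## 7. LIMITS OF THE RESULTS

Two examples show that the hypotheses of Theorem 1 cannot simply be dropped.

For the first, an instance consists of a graph and an integer $h\ge1$. A feasible set is a union of at most $h^2$ arbitrary vertices and at most one clique of size $h$. We maximize a nonnegative vertex weight. The $h^2$ heaviest vertices attain at least $h/(h+1)$ of the optimum, and for $h\le1/\varepsilon$ we can enumerate all solutions in polynomial time. The problem therefore has a polynomial approximation scheme.

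Now take $h^2+1$ disjoint copies of a graph $G$, with unit weights. An ε-optimal solution is optimal for positive weights, so it is maximal under inclusion. A set of at most $h^2$ vertices misses one copy entirely, and so is not maximal if $G$ has an $h$-clique. If $G$ has no such clique, no larger set is feasible. The size of an ε-optimal solution thus decides the clique problem.

For the second example, take a Boolean formula in $r\ge1$ variables. Let $\mathbf S$ consist of $(2^r,0)$ and the vectors $(2^r-1,w)$ for which $w$ satisfies the formula. We minimize a nonnegative cost. If $\varepsilon\ge1/(2^r-1)$, the first vector is within a factor $1+\varepsilon$ of optimal. Otherwise we enumerate the $2^r\le1+1/\varepsilon$ assignments. This is an FPTAS. Yet an ε-optimal solution for $c=(1,0,\dots,0)$ decides satisfiability.

**Theorem 6.** *For every fixed $\varepsilon<1$, finding an ε-optimal solution is NP-hard for some 0-1 problem that has a polynomial approximation scheme. It is also NP-hard for some problem with an FPTAS in which one integer variable is exponentially large.*

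The degree of the polynomials in Theorems 3–5 grows with $k$, and we make no claim about an unbounded number of changing constraints. We also leave open whether Theorem 4 holds for ordinary integer programs with a fixed number of inequalities when the variable bounds are written in binary.
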